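# A Short Proof of the Throughput Guarantee for Localized Link Scheduling Under the Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li, Liu, Mao, Tang and Li gave a localized link scheduling algorithm for the physical interference model in the plane, with path-loss exponent above two and link lengths in a fixed range. Their main theorem concerns the linear power setting with suitable constant grid parameters. It states that every schedule is feasible, and has a constant fraction of the optimal weight with probability at least $1/K^2$ over the $K^2$ grid partitions. We give a short, self-contained proof for the same algorithm. Feasibility follows from the observation that a link carried over from the previous slot gains no active neighbors. The weight bound follows from one application of Markov's inequality. The proof also covers uniform power. It shows that any fraction below $1/4$ of the capacity region is attained with a sufficiently large constant locality radius. Two explicit constants in the original analysis fail in general, and we replace them with valid ones.

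**Index Terms:** localized link scheduling, physical interference model, pick-and-compare, capacity region.

## I. Introduction

Link scheduling decides which links of a wireless network transmit in each time slot. If links are weighted by their queue lengths, then scheduling a maximum weighted independent set of links (MWISL) in every slot is throughput-optimal [2]. Under the physical interference model, every sender disturbs every receiver. It is therefore not obvious that decisions based on nearby information can be both feasible and close to optimal.

Zhou et al. [1] showed that they can. Their algorithm cuts the plane into squares and computes a candidate schedule in the middle of each square. The candidate is used unless the square's share of the previous schedule is heavier. The squares then shift. The main theorem [1, Theorem 1] asserts that the result is always independent, and is a constant approximation of the MWISL with probability at least $1/K^2$.

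The proof in [1] maintains a decomposition of the schedule into separated clusters, and follows the clusters as successive partitions cut and regroup them. For the weight bound, it passes to affectness and $p$-signal sets and invokes the signal-strengthening theorem of [3]. The throughput guarantee rests on a second imported result, the pick-and-compare proposition of [4].

Our contributions are the following.

1. We prove the main theorem without the cluster decomposition and without either imported result. The complete proof is in Section III-C.
2. The proof allows the margin around a square to be independent of the square's size. The efficiency ratio can then be brought arbitrarily close to $1/4$, at the price of a larger constant locality radius.
3. The same proof applies to uniform power, where local enumeration gives a constant ratio in place of a logarithmic one.

Section II fixes the models. Section III gives the algorithm and the proof, and Section IV treats uniform power. Section V reviews earlier work, Section VI compares our constants with those of [1], and Section VII concludes.

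## II. Models and Assumptions

### A. Network communication model

The models are those of [1]. A network $(V,E)$ consists of finitely many nodes in the plane and directed links between them. A link $l=(u,v)$ has sender $u$, receiver $v$ and length $\|l\|=\|uv\|$. The shortest and longest link lengths are $r>0$ and $R$.

### B. Interference model

Link $l$ transmits at power $P_l$. In the *linear power setting*, $P_l=c\|l\|^\beta$ with $c>0$ and $0<\beta<\kappa$, where $\kappa>2$ is the path-loss exponent. In the *uniform power setting*, all powers are equal. We write $P=\max_l P_l$.

Let $\eta>0$ be the reference loss factor, $\xi\ge0$ the noise, and $\sigma>0$ the threshold for the signal-to-interference-plus-noise ratio (SINR). For a link $l=(u,v)$ and a link set $S$, put

$$
I_S^l=\sum_{l'=(u',v')\in S\setminus\{l\}}\frac{\eta P_{l'}}{\|u'v\|^{\kappa}},
\qquad
I_{\max}^l=\frac{\eta P_l}{\sigma\|l\|^{\kappa}}-\xi .
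$$

As in [1], we assume that $I_{\max}=\min_l I^l_{\max}=\eta PR^{-\kappa}/\sigma-\xi$ is positive.

A set $S$ is *independent* if $I_S^l\le I_{\max}^l$ for all $l\in S$. This is the SINR condition. Given $\varepsilon\in(0,1)$, we call $S$ *safe* if $I_S^l\le(1-\varepsilon)I_{\max}^l$ for all $l\in S$. Subsets of safe sets are safe.

As in [1], a *constant* may depend on $r$, $R$, the physical parameters and the parameters of the algorithm. It does not depend on the number of links, their positions or their queues.

### C. Traffic models and scheduling

We identify link sets with their indicator vectors. Starting from a fixed $Q(0)$, the queues under the schedules $S(t)$ satisfy

$$
Q(t+1)=\max\{0,Q(t)-S(t)\}+A(t+1).
$$

The arrival vectors $A(t)$ are bounded and i.i.d., with mean $\lambda$. In slot $t$, the weight of a set $S$ is $W(S)=Q(t)\cdot S$, and $S^*(t)$ is an independent set of maximum weight. The optimal capacity region $\Lambda$ is the convex hull of the independent sets.

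## III. The Algorithm in the Linear Power Setting

### A. Basic idea

We look at the schedule from a single link. When the link is selected, all active links near it are selected with it, as part of one safe set. While it is carried over, no new link appears near it. This controls both the interference from nearby senders and the density of distant ones.

For the weight, we thin the optimum at random to a safe set. Every square does at least as well as the part of this set that lies in its middle.

### B. Detailed description

We recall the algorithm of [1]. Fix $\varepsilon\in(0,1)$ and integers $J\ge2$ and $M\ge1$, and let $K=J+2M$. For integers $x,y$, cell$(x,y)$ is the square $(xR,(x+1)R]\times(yR,(y+1)R]$.

Each integer shift $(a,b)$ with $0\le a,b<K$ defines a *partition* of the plane. Its *super-subSquare*$(i,j)$ consists of the cells with

$$
0\le x-iK-a<K,\qquad 0\le y-jK-b<K.
$$

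The central $J\times J$ cells form *sub-square*$(i,j)$, which is thus surrounded by a margin of width $MR$. Let $Y_{ij}$ be the set of links with both ends in the super-subSquare, and $L_{ij}$ the set of links with both ends in the sub-square.

**Algorithm 1** ([1]). Set $S(-1)=\emptyset$. In slot $t\ge0$, take a partition and do the following in each super-subSquare.

1. *Pick* a safe set $\mathcal X_{ij}(t)\subseteq L_{ij}$ of maximum weight.
2. *Compare.* If $S(t-1)\cap Y_{ij}$ is heavier than $\mathcal X_{ij}(t)$, let $S_{ij}(t)=S(t-1)\cap Y_{ij}$. Otherwise *adopt* the pick, that is, let $S_{ij}(t)=\mathcal X_{ij}(t)$.

The schedule is $S(t)=\bigcup_{ij}S_{ij}(t)$.

Each decision uses information from one square of side $KR$. In [1], the shifts are run in the cyclic order $(t \bmod K,\ \lfloor t/K\rfloor \bmod K)$. The probability in the theorem there refers to a uniformly distributed partition, with the weights held fixed. We use it in the same sense, and we prove the throughput guarantee for both cyclic and random shifts.

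### C. Theoretical analysis and proof

A *tile* is a closed axis-parallel square of side $MR$. Let $N$ be such that no pick has more than $N$ links with senders in one tile. Any upper bound on the size of a pick will do. We require the margin to satisfy

$$
\frac{12(\kappa-1)}{\kappa-2}\cdot\frac{N\eta P}{(MR)^{\kappa}}\le\varepsilon I_{\max}. \tag{1}
$$

**Lemma 1.** *One may take $N=\min(J,M)^2N_0$, where $N_0=1+(3R/r)^\kappa/\sigma$. Hence (1) holds for every $M$ above a constant that does not depend on $J$.*

*Proof.* Suppose that $n\ge1$ links of a safe set have their senders in a square of side $R$, and let $l$ have the least power among them. All these senders are within $3R$ of the receiver of $l$, so

$$
(n-1)\,\eta P_l(3R)^{-\kappa}\le I^l_{\max}\le\eta P_l r^{-\kappa}/\sigma .
$$

Thus $n\le N_0$. A sub-square is covered by $J^2$ such squares, and a tile by $M^2$. Finally, $N/M^\kappa\le N_0M^{2-\kappa}$ tends to $0$ as $M$ grows. ∎

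Call two links *neighbors* if an endpoint of one and an endpoint of the other differ by at most $MR$ in each coordinate. The relation is symmetric, and every link is its own neighbor.

**Lemma 2.** *For every $l\in S(t)$, the neighbors of $l$ in $S(t)$ all belong to a single pick, made in slot $t$ or earlier.*

*Proof.* We use induction on $t$; the claim is vacuous for $t=-1$.

Consider a link of an adopted pick $\mathcal X_{ij}(t)$. Because of the margin, each of its neighbors has an endpoint in super-subSquare$(i,j)$, so no other super-subSquare can schedule that neighbor. Hence its neighbors in $S(t)$ all lie in $\mathcal X_{ij}(t)$.

This proves the claim if $l$ belongs to a pick adopted in slot $t$. If it does not, then by symmetry neither does any neighbor of $l$. So $l$ and all its neighbors in $S(t)$ were already in $S(t-1)$, and the induction hypothesis applies. ∎

**Theorem 1.** *Run Algorithm 1 in the linear power setting, with $J\ge2$ and with $M$ satisfying (1).*

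*(a) For every sequence of partitions and weights, every $S(t)$ is independent.*

*(b) Whatever $Q(t)$ and $S(t-1)$ are, the average of $W(S(t))$ over the $K^2$ partitions is at least $\gamma W(S^*(t))$, where*

$$
\gamma=\frac{1-\varepsilon}{4}\left(\frac{J-1}{K}\right)^2 .
$$

*In particular, a uniformly chosen partition gives $W(S(t))\ge\gamma W(S^*(t))$ with probability at least $1/K^2$.*

*Proof.* **Phase I: independence.** Let $l=(u,v)\in S(t)$. Cover the plane by a grid of tiles with a corner at $v$.

Links with senders in the four tiles at $v$ are neighbors of $l$. By Lemma 2, the active ones lie in one safe set together with $l$. They contribute at most $(1-\varepsilon)I^l_{\max}$ to the interference at $v$.

The other tiles form square rings around these four. Ring $k\ge1$ has $8k+4\le12k$ tiles, all at distance at least $kMR$ from $v$. The active links with senders in any one tile are neighbors of each other. By Lemma 2 they lie in one pick, so there are at most $N$ of them. Therefore

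$$
I^l_{S(t)}\le(1-\varepsilon)I^l_{\max}+\sum_{k\ge1}\frac{12k\,N\eta P}{(kMR)^{\kappa}}\le I^l_{\max},
$$

by (1) and the bound $\sum_{k\ge1}k^{1-\kappa}\le1+\int_1^\infty x^{1-\kappa}dx=\frac{\kappa-1}{\kappa-2}$.

**Phase II: weight.** Form a set $U$ by keeping each link of $S^*(t)$ independently with probability $p=(1-\varepsilon)/2$. The set

$$
T=\{l\in U:\ I^l_U\le 2p\,I^l_{\max}\}
$$

is safe. Given $l\in U$, the mean of $I_U^l$ is $pI^l_{S^*(t)}\le pI^l_{\max}$. By Markov's inequality, each link of $S^*(t)$ therefore lies in $T$ with probability at least $p/2$. Fix an outcome with

$$
W(T)\ge\frac{1-\varepsilon}{4}\,W(S^*(t)). \tag{2}
$$

Each $T\cap L_{ij}$ is safe, so under every partition

$$
W(S(t))\ge\sum_{ij}W(\mathcal X_{ij}(t))\ge\sum_{ij}W(T\cap L_{ij}). \tag{3}
$$

The ends of any link lie in a $2\times2$ block of cells, and this block lies in a sub-square for $(J-1)^2$ of the $K^2$ partitions. Averaging (3) over the partitions and applying (2) gives the bound on the average. At least one partition does as well as the average. ∎

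The throughput guarantee follows from (2) and (3) by the usual drift computation.

**Corollary 1.** *Under the hypotheses of Theorem 1, let the shifts be cyclic, or uniformly random and independent of each other and of the arrivals. If $\lambda+\delta\mathbf 1\in\gamma\Lambda$ for some $\delta>0$, then $\sup_t\mathbb E\|Q(t)\|<\infty$.*

*Proof.* See Appendix A. ∎

By Lemma 1, we may choose $\varepsilon$ first, then $M$, and then $J$ as large as we like. Thus $\gamma$ can exceed any given number below $1/4$. The resulting side length $KR$ depends on $R/r$ and the physical parameters, but not on the size of the network.

## IV. The Algorithm in the Uniform Power Setting

Section III never uses the formula for $P_l$, and it uses the optimality of the picks only once.

**Theorem 2.** *Theorem 1 and Corollary 1 also hold in the uniform power setting, under the same conditions on $J$ and $M$. In either setting, suppose that each pick is only required to be a safe subset of $L_{ij}$ with at least $1/\mu$ of the maximum weight of such a subset. Then both results hold with $\gamma/\mu$ in place of $\gamma$.*

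*Proof.* The right side of (3) is divided by $\mu$. Every other step is unchanged. ∎

A local subroutine with $\mu=O(\log|V|)$ gives the logarithmic guarantee of [1, Theorem 2], and enumeration gives $\mu=1$. By the proof of Lemma 1, enumeration need only inspect sets of at most $J^2N_0$ links. Its cost is polynomial in $|L_{ij}|$, though the degree is large.

## V. Related Work

The algorithm and the main theorem are due to Zhou et al. [1]. The algorithm combines the pick-and-compare scheme of Tassiulas [5] with the shifting technique of Hochbaum and Maass [6], as Tang et al. [7] had done for binary interference. A companion paper [8] uses the same partitions and defers to the authors' earlier analysis for the choice of margin.

The closest argument to ours is that of [1]. Lemma 1 is its counting argument, applied to a square of side $R$. Lemma 2 uses the same margin as its cluster induction, but tracks only the neighbors of one link. Summing interference over rings is standard; see Goussevskaia et al. [9]. Reserving part of a link's tolerance for distant senders is the interference localization of Le et al. [10].

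Sampling links and deleting the overloaded ones is an instance of the alteration method. Halldórsson and Mitra [11], [12] used it to round relaxations of SINR capacity problems. Here it replaces signal strengthening [3], because the proof needs only one heavy safe subset of the optimum, and not a partition into safe sets. It loses a factor $4/(1-\varepsilon)$, against $4/(1-\varepsilon)^2$ in [1]. Linear bounds for the partition problem are also known, from Bang-Jensen and Halldórsson [13]. Appendix A follows the drift methods of [2] and Hajek [14].

Stability has also been proved for random access protocols. Ásgeirsson, Halldórsson and Mitra [15] obtain an efficiency ratio of order $(r/R)^\kappa$ by a short argument that relies on signal strengthening. Kesselheim [16] obtains a constant ratio when $P_l$ is proportional to $\|l\|^\kappa$, and a polylogarithmic one for monotone sublinear powers. These protocols allow transmissions to fail, so they do not give the independent schedules of Theorem 1.

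## VI. Discussions

The statement of [1, Theorem 1] gives no value for its approximation ratio. The surrounding analysis does give explicit parameters, and ours differ in three places. In each place the original cannot be kept in general.

1. *Size of the sub-squares.* We assume $J\ge2$. If $J=1$, a link that crosses a cell boundary is never scheduled, so no positive ratio holds.

2. *Width of the margin.* The condition in [1, Lemma 2] is (1) with $2\pi$ in place of $12(\kappa-1)$. For the same $N$, our lower bound on $M$ is larger by the factor $(6(\kappa-1)/\pi)^{1/\kappa}<1.6$. Appendix B shows that with $2\pi$ the algorithm can output an infeasible schedule.

3. *Value of the ratio.* The proof in [1] ends with the fraction $\frac{(1-\varepsilon)^2}{4}\cdot\frac JK$. Our $\gamma$ is at least this large exactly when $(J-1)^2\ge(1-\varepsilon)JK$. That includes the choice $\varepsilon=0.8$, $K/M=6$ used for the linear power comparisons in [1]. We do not claim the fraction of [1] for the remaining parameters, and Appendix B shows that it fails when $J$ is fixed and $M$ is large. The discrepancy arises because a cell lies in a margin for $K^2-J^2$ partitions, whereas [1] counts $2KM$.

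## VII. Conclusion

For link lengths in a fixed range and margins satisfying (1), the guarantee for the algorithm of [1] rests on two facts. A carried-over link gains no active neighbors, and a random thinning of the optimum is safe. These give feasibility, the approximation ratio and stability in both power settings. We have not tried to minimize the locality radius or the cost of the local computation.

## Appendix A: Proof of Corollary 1

Here $\|\cdot\|$ is the Euclidean norm. Terms written $O(1)$ may depend on the network, on $K$, on $\delta$ and on the bound for the arrivals, but not on time or on the queues.

Put $n=K^2$ and let $t$ be a multiple of $n$. Condition on everything that precedes the choice of partition in slot $t$, including $q=Q(t)$. Let $T$ be a safe set satisfying (2) for the weights $q$.

For $t\le s<t+n$ we have $Q(s)=q+O(1)$, and (3) holds in slot $s$ with this same $T$. Each partition occurs once in these slots, exactly for cyclic shifts and in expectation for random ones. Hence

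$$
\mathbb E\sum_{s=t}^{t+n-1}q\cdot S(s)\ \ge\ n\gamma\,q\cdot S^*(t)-O(1)\ \ge\ n\,q\cdot\lambda+n\delta\|q\|-O(1),
$$

where the last step uses $\lambda+\delta\mathbf 1\in\gamma\Lambda$. The queue recursion gives

$$
\|Q(s+1)\|^2\le\|Q(s)\|^2+2q\cdot\big(A(s+1)-S(s)\big)+O(1).
$$

Summing over $s$, we obtain

$$
\mathbb E\|Q(t+n)\|^2\le\|q\|^2-2n\delta\|q\|+O(1).
$$

Since $n>1$, the right side is at most $(\|q\|-\delta)^2$ once $\|q\|$ exceeds a fixed level. By Jensen's inequality, the process $Z_m=\|Q(mn)\|$ has conditional drift at most $-\delta$ above some fixed level.

The increments of $Z_m$ are bounded in absolute value by some $B\ge\delta$. Take $\theta=\delta/(2B^2)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. Removing the conditioning, we get

$$
\mathbb E\,e^{\theta Z_{m+1}}\le(1-\theta\delta/2)\,\mathbb E\,e^{\theta Z_m}+O(1).
$$

So $\mathbb E\,e^{\theta Z_m}$ is bounded, and therefore so is $\mathbb E Z_m$. The queues change by $O(1)$ between consecutive multiples of $n$, which completes the proof. ∎

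## Appendix B: Examples for Section VI

*Width of the margin.* Take $\kappa=16$, $\varepsilon=1/2$, $J=2$, $r=R=c=\eta=1$, $\xi=0$ and $\sigma=(M+3)^{16}$. The size bound of [1, Lemma 1] is then $1+2^{25}/\sigma$. The condition of [1, Lemma 2] becomes

$$
M^{16}\ge\frac{2\pi}{7}\left((M+3)^{16}+2^{25}\right),
$$

which holds for large $M$.

Place a unit link $l_1$ diagonally inside cell$(M,M)$, and let $l_2$ be its translate by $(M+1,0)$. Choose the backlogs so that $Q_{l_1}>Q_{l_2}>0$ through slot $M+1$, and use cyclic shifts.

Link $l_1$ is adopted in slot $0$ and kept through slot $M$. In slot $M+1$ it lies in super-subSquare$(-1,0)$, whose pick is empty, so it is kept again. In the same slot, $l_2$ is adopted in sub-square$(0,0)$. The sender of $l_2$ is within $M+2$ of the receiver of $l_1$. The SINR of $l_1$ is therefore at most $(M+2)^{16}<\sigma$.

*Value of the ratio.* Fix all parameters except $M$, with $r=R$. Translate one link by the points of a square lattice. Since $\kappa>2$, a large enough constant spacing makes every finite set of these translates independent. Let $E$ consist of the $\Omega(M^2)$ translates whose senders lie in one tile, and give them equal positive weights in slot $t$.

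All these links are neighbors of each other. By Lemma 2, $S(t)$ lies in one pick, so it has at most $J^2N_0$ links. Thus $W(S(t))/W(S^*(t))=O(K^{-2})$ for every partition and every history. For large $M$ this is smaller than $\frac{(1-\varepsilon)^2}{4}\cdot\frac JK$. It also shows that, for fixed $J$, the order $K^{-2}$ of $\gamma$ cannot be improved.
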